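# Sharp Limits of the General Frequency Principle for Targets with Many Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** For gradient descent in a finite linear class, Wang and Gu gave conditions under which two frequency components in one run are learned in the order of their separate runs. We determine how far this extends to $K$ components. Suppose that the separate runs are ordered up to a leakage $\delta$ and that every frequency has capacity at least $\ell$. We find the largest $\delta$ that guarantees the same order in a joint run for all phases, for most phases, and for some phases. At full capacity and relative error $\varepsilon$, the first two thresholds are asymptotic to $\varepsilon^2/K$ and $\varepsilon^2/\log K$. For $\ell$ bounded away from one, they have order $K^{-2}$ and $(\ell/K)^{1/2}+K^{-2/3}$. The third threshold has order $1/\log\min\{K,2/\ell\}$. The obstructions are explicit orthogonal bases of trigonometric polynomials, with targets of equal Fourier amplitudes. The matching result for some phases rests on a maximal version of the Komlós theorem.

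## 1 Introduction

Networks trained by gradient descent tend to fit the low frequencies of a target first [2, 3]. Convergence rates are usually computed for one frequency at a time, whereas a target contains many. It is therefore important to know when the order observed in single-frequency runs survives in a joint run.

One line of work treats training operators that are diagonal in a harmonic basis, such as neural tangent kernels for uniform spherical data [4, 5]. The components then evolve independently, and their number plays no role. Outside this setting they interact. E, Ma and Wu [6] gave a numerical example in which a higher frequency converges first. Ainslie, Lai and Chattopadhyay [7] observed nonmonotone coefficients when the Gram matrix couples the modes.

Wang and Gu [1] developed a theory for arbitrary finite linear classes. They describe a frequency by its capacity and its local spectral measure, and they measure errors relative to the attainable limit. Their Theorem 4.5 orders two components in the same run, and they propose extending it to more components. Adding their cross-term bounds over $K$ components requires a leakage of order $K^{-2}$ at full capacity. At a fixed capacity below one, it covers only boundedly many components.

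In this paper, we determine the limits of such an extension. We call a class $\delta$-ordered if, in separate runs, each frequency has completed a fraction $1-\delta$ of its learning while the next has completed at most a fraction $\delta$. The targets have balanced amplitudes, so only their phases vary. Table 1 lists three cases of the main result, Theorem 2.2.

**Table 1.** Largest leakage that guarantees the learning order of $K$ components.

| Phases | Capacity $\ell=1$ | Fixed $\ell<1$ | $\ell\le 1/K$ |
|---|---|---|---|
| All | $\sim\varepsilon^2/K$ | $\sim K^{-2}$ | $\sim K^{-2}$ |
| Most | $\sim\varepsilon^2/\log K$ | $\asymp K^{-1/2}$ | $\asymp K^{-2/3}$ |
| Some | $\asymp1$ | $\asymp1$ | $\asymp1/\log K$ |

There are three contributions. First, we construct classes that violate the order above each threshold, by an arbitrarily large factor in time. In one family, every choice of phases fails although the leakage is arbitrarily small.

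Second, we prove matching ordering results for arbitrary and for random phases. With random phases, full capacity allows exponentially many components in $1/\delta$. Any fixed loss of capacity reduces this number to order $\delta^{-2}$. The cause is cancellation in the attainable Fourier coefficients, which are the denominators of the relative errors.

Third, we show that if the capacities are bounded below, a constant leakage allows any number of components for suitably chosen signs. For this purpose we extend the recent solution of the Komlós problem by Guo, Fang and Lu [8] (see also [9]) from linear forms to maximal functions. We use their signing criterion and the Fisher information approach of Smirnov and Vershynin [10]. The new step is the construction of the density in Theorem 4.4.

Section 2 states the main theorem and collects preliminary estimates. Section 3 gives the constructions, Section 4 proves the matching conditions, and Section 5 concludes.

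## 2 Notation and preliminary results

### 2.1 Approximation classes and learning times

We use the setting of [1]. Let $\Omega\subset\mathbb R^d$ be a cube with orthonormal Fourier basis $\{\chi_k\}_{k\in\Lambda}$. Let $\phi_1,\dots,\phi_n\in L^2(\Omega)$ be linearly independent, with span $V$ and Gram eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Let $q_1,\dots,q_n$ be corresponding orthonormal eigenfunctions of $v\mapsto\sum_s\langle v,\phi_s\rangle\phi_s$. Gradient descent on the coefficients for the squared loss, started at zero with step size $0<\eta\le1/\lambda_1$, gives

$$h^{(t)}=\sum_j\bigl[1-(1-\eta\lambda_j)^t\bigr]\langle f,q_j\rangle q_j .$$

A *class* means a basis together with such a step size.

Fix $k_1,\dots,k_K\in\Lambda$ of increasing norm and write $\chi_i=\chi_{k_i}$. The capacity of $\chi_i$ is $\ell_i=\|P_V\chi_i\|^2$. We assume $\ell_i>0$ and set $w_i=\ell_i^{-1/2}P_V\chi_i$. The relative error in the separate run with target $\chi_i$ is

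$$\rho_i(t)=\sum_j|\langle w_i,q_j\rangle|^2(1-\eta\lambda_j)^t .$$

For phases $a\in\mathbb T^K$, where $\mathbb T$ is the complex unit circle, consider the target

$$f_a=\sum_{i=1}^Ka_i\ell_i^{-1/2}\chi_i,\qquad y=P_Vf_a=\sum_{i=1}^Ka_iw_i .$$

This normalization makes the amplitude ratio $\beta$ of [1, Theorem 4.5] equal to one for every pair. When the capacities are equal, so are the Fourier amplitudes. The attainable error in component $i$ is

$$E_i(t)=\ell_i^{-1/2}\langle P_Vf_a-h^{(t)},\chi_i\rangle=\sum_j(1-\eta\lambda_j)^t\langle y,q_j\rangle\langle q_j,w_i\rangle. \tag{2.1}$$

Fix $0<\varepsilon\le1/2$. As in [1], the learning time in the joint run is

$$T_i=\inf\{t\in\mathbb N_0:\ |E_i(t')|\le\varepsilon|E_i(0)|\text{ for all integers }t'\ge t\}.$$

We say that $f_a$ is *learned in order* if $T_1<\dots<T_K$.

### 2.2 Ordered classes and the three thresholds

**Definition 2.1.** Let $0<\delta<1/2$. A class is *$\delta$-ordered* if there are integers $0<t_1<\dots<t_{K-1}$ such that

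$$\rho_i(t_i)\le\delta,\qquad \rho_{i+1}(t_i)\ge1-\delta,\qquad 1\le i<K.$$

If also $\min_i\ell_i\ge\ell$ and

$$\delta+\sqrt\delta<\varepsilon\,(2-1/\ell), \tag{2.2}$$

then every pair $i<i'$ satisfies the hypotheses of [1, Theorem 4.5] at time $t_i$. Indeed, in the notation used there, $\beta=1$ and $\gamma\le1/\ell-1<1$. The upper bound in that theorem is at most $(\delta+\sqrt\delta)/(1-\gamma)<\varepsilon$, and the lower bound is at least $(1-\delta-\sqrt\delta)/(1+\gamma)>\varepsilon$.

Let $\delta_{\rm all}(K,\ell)$ be the supremum of those $\delta$ for which every $\delta$-ordered class with $\min_i\ell_i\ge\ell$ learns $f_a$ in order for all $a$. Define $\delta_{\rm most}(K,\ell)$ in the same way, requiring probability at least $1/2$ for uniform $a\in\mathbb T^K$. Define $\delta_{\rm some}(K,\ell)$ by requiring at least one $a$.

**Theorem 2.2.** *Fix $0<\varepsilon\le1/2$ and $0<\ell_0<1$. The following hold as $K\to\infty$, uniformly in $\ell$.*

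*(a) At full capacity,*

$$\delta_{\rm all}(K,1)\sim\frac{\varepsilon^2}{K},\qquad \delta_{\rm most}(K,1)\sim\frac{\varepsilon^2}{\log K}.$$

*(b) For $0<\ell\le\ell_0$,*

$$\delta_{\rm all}(K,\ell)\sim\frac1{K^2},\qquad \delta_{\rm most}(K,\ell)\asymp\Bigl(\frac{\ell}{K}\Bigr)^{1/2}+\frac1{K^{2/3}}.$$

*(c) For $0<\ell\le1$,*

$$\delta_{\rm some}(K,\ell)\asymp\frac1{\log\min\{K,2/\ell\}}.$$

Here $\sim$ means that the ratio tends to one, and $\asymp$ means that it lies between two positive constants. These constants, and those denoted by $c$ and $C$ below, depend at most on $\varepsilon$ and $\ell_0$. Propositions 3.2–3.4 bound the thresholds from above. Propositions 4.1, 4.2 and 4.5 bound them from below.

### 2.3 Decomposition into time windows

We first represent training by a chain of orthogonal projections. Embed $V$ isometrically in $\mathcal H=L^2((0,\infty);V)$ by sending $v$ to the function

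$$t\longmapsto\sum_j\bigl(\eta\lambda_j(1-\eta\lambda_j)^{\lfloor t\rfloor}\bigr)^{1/2}\langle v,q_j\rangle q_j .$$

Let $\Pi_t$ be multiplication by the indicator of $(t,\infty)$. Summing a geometric series gives, for integer $t$,

$$\rho_i(t)=\|\Pi_tw_i\|^2,\qquad E_i(t)=\langle y,\Pi_tw_i\rangle .$$

Consider a $\delta$-ordered class with $\min_i\ell_i\ge\ell$. Put $t_0=0$, $t_K=\infty$, and

$$u_i=(\Pi_{t_{i-1}}-\Pi_{t_i})w_i,\qquad x_i=w_i-u_i .$$

The $u_i$ are mutually orthogonal, and $u_i\perp x_i$. The vector $w_i$ has squared norm at most $\delta$ on each side of its window $(t_{i-1},t_i)$. Hence

$$\|x_i\|^2\le2\delta,\qquad \|u_i\|^2\ge1-2\delta,\qquad |\langle x_l,u_i\rangle|\le\sqrt\delta. \tag{2.3}$$

Let $W,X:\mathbb C^K\to\mathcal H$ have columns $w_i$ and $x_i$. Then $\|W-X\|\le1$ and $\|X\|^2\le2\delta K$. Orthonormality of the $\chi_i$ gives $\|W\|^2\le1/\ell$. Thus

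$$1\le B:=\|W\|^2\le\min\{1/\ell,\ 2+4\delta K\},\qquad \|X\|^2\le4/\ell. \tag{2.4}$$

Finally, define

$$N_i=\sup_{t\ge0}|\langle Wa,\Pi_tx_i\rangle|,\qquad Z_i=\langle Xa,u_i\rangle,\qquad D_i=\langle Wa,u_i\rangle=\|u_i\|^2a_i+Z_i .$$

**Lemma 2.3.** *The target $f_a$ is learned in order under either of the following conditions.*

*(a) $N_i<\frac\varepsilon2|D_i|$ for every $i$.*

*(b) $\ell=1$, and for every $i$ we have $|E_i(0)-E_i(t_{i-1})|<\varepsilon$ and $|E_i(t)|<\varepsilon$ for all $t\ge t_i$.*

*Proof.* It suffices to show that $t_{i-1}<T_i\le t_i$.

(a) We have $|E_i(t)-D_i|\le N_i$ for $t\le t_{i-1}$, and $|E_i(t)|\le N_i$ for $t\ge t_i$. Since $N_i<|D_i|/4$, the ratio $|E_i(t)/E_i(0)|$ is at least $3/5$ at $t_{i-1}$. It is at most $2\varepsilon/3$ for $t\ge t_i$.

(b) Here $E_i(0)=a_i$ has modulus one, and $|E_i(t_{i-1})|>1-\varepsilon\ge\varepsilon$. ∎

### 2.4 Estimates for random phases

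By a *curve* we mean a map $g$ from $[0,1]$ into a Hilbert space such that

$$g(0)=0,\qquad \|g(u)-g(u')\|^2\le|u-u'|.$$

If $\|x\|\le1$, the segment from $0$ to $x$ is a curve. So is $\{\Pi_tx:0\le t\le\infty\}$, parametrized by $u=\|\Pi_tx\|^2$ and then held constant. Contractions map curves to curves.

The next two estimates are standard, and we include short proofs. In both, $a$ is uniform on $\mathbb T^K$.

**Lemma 2.4.** *For $0<\kappa<1$ there is $C_\kappa$ such that every curve $g$ in $\mathbb C^K$ satisfies*

$$\mathbb P\Bigl(\sup_u|\langle a,g(u)\rangle|\ge x\Bigr)\le C_\kappa e^{-(1-\kappa)x^2},\qquad x>0.$$

*Proof.* We have $\mathbb Ee^{\operatorname{Re}\langle a,b\rangle}\le e^{\|b\|^2/4}$. Chernoff's bound in $m\ge3$ equally spaced directions gives

$$\mathbb P(|\langle a,b\rangle|\ge x)\le m\exp\bigl(-x^2\cos^2(\pi/m)/\|b\|^2\bigr).$$

Let $x\ge1$ and $p_0\ge2$. Apply this bound at level $x$ to the values of $g$ on the grid of mesh $2^{-p_0}$. For each $p>p_0$, apply it with $m=4$ at level $x2^{-p/4}$ to the dyadic increments of length $2^{-p}$. Outside an event of probability at most

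$$2^{p_0}me^{-x^2\cos^2(\pi/m)}+\sum_{p>p_0}2^{p+2}e^{-x^22^{p/2-1}}\le C_{m,p_0}e^{-x^2\cos^2(\pi/m)},$$

the supremum is at most $x(1+\sum_{p>p_0}2^{-p/4})$. Taking $m$ and $p_0$ large proves the claim, after enlarging the constant for bounded $x$. ∎

**Lemma 2.5.** *If $\sigma^2=\sum_l|c_l|^2>0$ and $\max_l|c_l|^2\le\sigma^2/5$, then $\sum_lc_la_l$ has a density on $\mathbb C$ bounded by $C\sigma^{-2}$. Moreover, the density of $M^{-1/2}\sum_{l\le M}a_l$ converges uniformly to $\pi^{-1}e^{-|z|^2}$ as $M\to\infty$.*

*Proof.* The characteristic function is $\prod_lJ_0(|c_l||\xi|)$, and the Bessel function satisfies $|J_0(x)|\le(1+cx^2)^{-1/4}$. By concavity of the logarithm, the product has modulus at most $(1+c\sigma^2|\xi|^2/5)^{-5/4}$. The integral of this bound over the plane is $C\sigma^{-2}$. Fourier inversion gives the first claim, and dominated convergence gives the second. ∎

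## 3 Classes that violate the learning order

### 3.1 From matrices to approximation classes

Let $Q$ be a real $K\times K$ matrix with unit columns. For $a\in\mathbb T^K$, write $y_j=(Qa)_j$ and

$$F_i(m)=\sum_{j>m}y_jQ_{ji}.$$

Call $m$ a *witness* if $Qe_m=e_m$, where $e_m$ is the coordinate vector. Call $a$ *inverted* if there are $i<m\le m'$ such that $m$ is a witness and

$$|F_i(m')|>\varepsilon|F_i(0)|. \tag{3.1}$$

**Lemma 3.1.** *Suppose that $\|Q\|^2\le1/\ell$ and $Q_{ii}^2>1-\delta$ for all $i$. For every compact set of inverted phases, there is a $\delta$-ordered class that learns none of the corresponding targets in order. Its basis consists of $K$ orthogonal trigonometric polynomials, and all capacities equal $\ell$.*

*Proof.* Choose $K$ further Fourier modes $\chi'_1,\dots,\chi'_K$ and put $Y=(I-\ell QQ^{\mathsf T})^{1/2}$. The functions

$$q_j=\sqrt\ell\sum_iQ_{ji}\chi_i+\sum_iY_{ji}\chi_i'$$

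are orthonormal. For a large integer $L$, take $\phi_j=L^{-j}q_j$, $\eta=1$ and $t_m=L^{2m+1}$. Then $\lambda_j=L^{-2j}$, $\ell_i=\ell$ and $w_i=\sum_jQ_{ji}q_j$.

The factor $(1-\lambda_j)^{t_m}$ is at most $e^{-L}$ for $j\le m$ and at least $1-1/L$ for $j>m$. Hence $\rho_i(t_m)\to\sum_{j>m}Q_{ji}^2$ as $L\to\infty$, and the class is $\delta$-ordered for large $L$.

By (2.1), $E_i(0)=F_i(0)$ and $E_i(t_m)\to F_i(m)$ uniformly in $a$. On a compact set of inverted phases, the largest margin in (3.1) is bounded below. For large $L$, each such $a$ therefore has an index $i$ and a witness $m>i$ with $T_i>L^{2m+1}$. On the other hand, $E_m(t)=(1-L^{-2m})^tE_m(0)$, so $T_m\le1+L^{2m}\log(1/\varepsilon)$. ∎

The proof shows that the lower frequency can be delayed by an arbitrarily large factor. The inverted phases form an open set. If this set has probability greater than $1/2$, then so does a compact subset.

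We may pad $Q$ with an identity block, or place several copies of $Q$ along the diagonal, without affecting the hypotheses. For random phases, the copies are inverted independently.

Each of these classes has a companion with the same capacities and local spectral measures and with no interaction. To obtain it, use $K^2$ functions $q_{j,i}$ with eigenvalues $\lambda_j$ and $\langle\chi_l,q_{j,i}\rangle=\sqrt\ell\,Q_{ji}\mathbf 1_{l=i}$, completed as above. Then $E_i(t)=a_i\rho_i(t)$, so every target is learned in order if $\delta\le\varepsilon$. No test based on single-frequency data can distinguish the two classes.

In the following constructions $Q_{ii}\ge\cos\theta$. We write $s=\sin^2\theta$, so Lemma 3.1 applies to every $\delta\in(s,1/2)$.

### 3.2 Full capacity

**Proposition 3.2.** *We have $\delta_{\rm all}(K,1)\le(1+o(1))\varepsilon^2/K$ and $\delta_{\rm most}(K,1)\le(1+o(1))\varepsilon^2/\log K$.*

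*Proof.* In $\mathbb R^{M+2}$, let $z=M^{-1/2}\sum_{l\ge3}e_l$. Let $Q$ be the rotation in the plane of $e_1$ and $z$ with $Qe_1=\cos\theta\,e_1+\sin\theta\,z$. The index $2$ is a witness, and

$$F_1(0)=a_1,\qquad F_1(2)=sa_1+\sqrt{s(1-s)}\,\langle a,z\rangle. \tag{3.2}$$

Fix $\kappa>0$. For $M=K-2$ and $s=(1+\kappa)\varepsilon^2/K$, the phase vector $(1,\dots,1)$ is inverted when $K$ is large. This proves the first bound.

For the second, take $M=\lceil\log^2K\rceil$ and $s=(1+\kappa)\varepsilon^2/\log K$. The block is inverted if

$$\operatorname{Re}\langle a,z\rangle>x:=\frac{\varepsilon+s}{\sqrt{s(1-s)}} .$$

The variables $\operatorname{Re}a_l$ are independent, bounded and centered, with variance $1/2$. Since $x\to\infty$ and $x=o(\sqrt M)$, the moderate deviation theorem [11, Theorem 3.7.1] gives this event probability

$$e^{-(1+o(1))x^2}=K^{-1/(1+\kappa)+o(1)}.$$

Among $\lfloor K/(M+2)\rfloor$ independent copies, at least one is inverted with probability tending to one. ∎

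The effect already appears for small $K$. Take $\varepsilon=0.1$, $\delta=0.008$, $s=0.007$ and $M=2$. By (2.2), all six pairs satisfy the hypotheses of [1, Theorem 4.5]. For the sum of the four modes, however, (3.2) gives $F_1(2)>0.12$, and the second frequency is learned before the first.

### 3.3 Capacity below one

When $\ell<1$, the vectors $w_i$ need not be orthogonal. Several components can then nearly cancel the attainable coefficient of another. We arrange this cancellation along a tree.

Let $G\ge H\ge1$ and $M\ge1$ be integers. The root $*$ has $G$ children. Among them, $H$ are called *hubs*, and each hub has $M$ children of its own. Number all non-root vertices first, then one isolated index $m$, and the root last. The total size is $K'=G+HM+2$. If $p(l)$ denotes the parent of a non-root vertex $l$, set

$$Qe_l=\cos\theta\,e_l+\sin\theta\,e_{p(l)},\qquad Qe_m=e_m,\qquad Qe_*=e_* .$$

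The rows of the off-diagonal part have disjoint supports, so

$$\|Q\|\le1+\sqrt{s\max\{G,M\}}. \tag{3.3}$$

For a hub $i$, we have $F_i(m)=\sin\theta\,y_*$ and $F_i(0)=\cos\theta\,y_i+\sin\theta\,y_*$, where

$$y_i=\cos\theta\,a_i+\sin\theta\sum_{p(l)=i}a_l,\qquad y_*=a_*+\sin\theta\sum_{p(l)=*}a_l .$$

Since $\varepsilon\le1/2$, the phases are inverted whenever

$$|y_i|<\sqrt s\,|y_*|\quad\text{for some hub }i. \tag{3.4}$$

**Proposition 3.3.** *Uniformly for $\ell\le\ell_0$ and large $K$,*

$$\delta_{\rm all}(K,\ell)\le(K-3)^{-2},\qquad \delta_{\rm most}(K,\ell)\le C\max\{(\ell/K)^{1/2},K^{-2/3}\}.$$

*Proof.* For the first bound, take $G=H=1$, $M=K-3$ and $\tan\theta=1/M$. By (3.3), $\|Q\|\le1+M^{-1/2}\le\ell^{-1/2}$ for large $K$. Give the children of the hub phase $-1$ and all other indices phase $1$. Then $y_i=0$ and $y_*\ne0$, so (3.4) holds.

For the second bound, let $A\ge1$ be a constant to be chosen. Set

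$$s=A\max\{(\ell/K)^{1/2},K^{-2/3}\},\qquad \mu=\min\{1/\ell,s^{-1/2}\},\qquad b=(1-\sqrt{\ell_0})^2,$$

$$G=\lfloor b\mu/s\rfloor,\qquad M=\lfloor b/s\rfloor,\qquad H=\lfloor b/(\mu s)\rfloor .$$

As $K\to\infty$, we have $s\to0$, and $H\le M\le G$ tend to infinity uniformly in $\ell$. By (3.3),

$$\|Q\|\le1+(1-\sqrt{\ell_0})\ell^{-1/2}\le\ell^{-1/2}.$$

Since $\mu^2\le1/s$, the size satisfies

$$K'\le\frac3{\mu s^2}=3\max\{\ell s^{-2},s^{-3/2}\}\le3A^{-3/2}K. \tag{3.5}$$

By Lemma 2.5, there is an absolute $c_0\in(0,1)$ such that $|y_*|\ge c_0\sqrt{sG}$ with probability at least $1/2$. Condition on phases of the root and its children for which this holds. Then (3.4) follows if some hub satisfies $|y_i|<R:=c_0s\sqrt G$. Note that $c\mu s\le R^2\le1$.

Conditionally, the hub coordinates are independent. They have the form $y_i=\cos\theta\,a_i+\sqrt{sM}\,S_i$, where $S_i$ is a normalized sum of $M$ random phases and $b/2\le sM\le b$. The event $|y_i|<R$ asks $S_i$ to lie in a disc of radius at least $R$, contained in $\{|z|\le2\sqrt{2/b}\}$. By the second part of Lemma 2.5, it has probability at least $c\mu s$ for large $K$.

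There are $H\ge b/(2\mu s)$ hubs. The tree is therefore inverted with probability at least some $p_0>0$ that depends only on $\ell_0$. By (3.5), there is room for $\lfloor A^{3/2}/3\rfloor$ independent copies. A sufficiently large $A$ makes the probability of inversion exceed $1/2$. ∎

### 3.4 A class for which every phase vector fails

**Proposition 3.4.** *We have $\delta_{\rm some}(K,\ell)\le C/\log\min\{K,2/\ell\}$.*

*Proof.* Put $r=\lfloor\log_2\min\{K,1/\ell\}\rfloor-1$. We may assume $r>812$, since otherwise the bound $\delta_{\rm some}\le1/2$ suffices. Take $s=406/r$ and $\alpha=\sqrt{s/(5r)}$.

Label the first $2^r$ indices by $\xi\in\{\pm1\}^r$. Let $m=2^r+1$, and write $j'=m+j$ and $j''=m+r+j$ for $1\le j\le r$. Set

$$Qe_\xi=\cos\theta\,e_\xi+\alpha\sum_{j=1}^r\xi_j(e_{j'}+2e_{j''}),$$

and $Qe_l=e_l$ for all other indices. The size is $K'=2^r+2r+1\le\min\{K,1/\ell\}$. The columns are unit vectors, so $\|Q\|^2\le K'\le1/\ell$.

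Let $a$ be arbitrary. With $z_j=\alpha\sum_\xi\xi_ja_\xi$, we have $y_{j'}=a_{j'}+z_j$ and $y_{j''}=a_{j''}+2z_j$. These two coordinates cannot both be cancelled, because

$$d_j:=2y_{j'}-y_{j''}=2a_{j'}-a_{j''}$$

has modulus at least one. Taking the signs of either the real parts or the imaginary parts gives a $\xi$ with $|\sum_j\xi_jd_j|\ge r/2$. Now

$$2F_\xi(m)-\tfrac52F_\xi(m+r)=\alpha\sum_j\xi_jd_j .$$

Hence

$$\Phi:=\max\{|F_\xi(m)|,|F_\xi(m+r)|\}\ge\frac{\alpha r}9=\Bigl(\frac{406}{405}\Bigr)^{1/2}>1.$$

Since $F_\xi(0)=\cos^2\theta\,a_\xi+F_\xi(m)$, we obtain $|F_\xi(0)|\le1+\Phi<2\Phi$. Thus every $a$ is inverted, and Lemma 3.1 applies to the whole torus. ∎

## 4 Matching conditions for the learning order

Throughout this section, the class is $\delta$-ordered with $\min_i\ell_i\ge\ell$, and we use the notation of Section 2.3. The dimension $n$ and the Gram spectrum are otherwise unrestricted.

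### 4.1 Full capacity

**Proposition 4.1.** *We have $\delta_{\rm all}(K,1)\ge\varepsilon^2/K$ and $\delta_{\rm most}(K,1)\ge(1-o(1))\varepsilon^2/\log K$.*

*Proof.* Here $\|W\|=1$, and

$$E_i(t)=\langle a,W^*\Pi_tw_i\rangle,\qquad E_i(0)-E_i(t_{i-1})=\langle a,W^*(I-\Pi_{t_{i-1}})w_i\rangle .$$

For $t\ge t_i$, both vectors paired with $a$ have norm at most $\sqrt\delta$. If $K\delta<\varepsilon^2$, the Cauchy–Schwarz inequality gives Lemma 2.3(b) for every $a$.

For each $i$, these vectors divided by $\sqrt\delta$ lie on two curves. By Lemma 2.4, the condition in Lemma 2.3(b) fails with probability at most $2KC_\kappa e^{-(1-\kappa)\varepsilon^2/\delta}$. This tends to zero for $\delta=(1-2\kappa)\varepsilon^2/\log K$ and any fixed $0<\kappa<1/2$. ∎

### 4.2 General capacity

**Proposition 4.2.** *Uniformly for $0<\ell\le1$,*

$$\delta_{\rm all}(K,\ell)\ge(1-o(1))K^{-2},\qquad \delta_{\rm most}(K,\ell)\ge c\max\{(\ell/K)^{1/2},K^{-2/3}\}.$$

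*Proof.* Let $\delta=(1-\kappa)^2K^{-2}$ with $0<\kappa<1$. By (2.3) and (2.4),

$$|D_i|\ge1-2\delta-K\sqrt\delta=\kappa-2\delta,\qquad N_i\le\sqrt{2\delta BK}=O(K^{-1/2}).$$

Lemma 2.3(a) proves the first bound.

For the second, let $a$ be uniform, assume $\delta\le1/4$, and put $\nu^2=\delta B$. Fix $i$ and write $c_l=\langle x_l,u_i\rangle$ and $\sigma_i^2=\sum_l|c_l|^2$. Then $Z_i=\sum_lc_la_l$, with $c_i=0$ and $|c_l|^2\le\delta$. We claim that

$$\mathbb P\bigl(|D_i|\le2N_i/\varepsilon\bigr)\le C(\nu^8+\nu^2\sigma_i^2). \tag{4.1}$$

Lemma 2.4 gives

$$\mathbb EN_i^8\le C\nu^8,\qquad \mathbb E|Z_i|^8\le C\sigma_i^8. \tag{4.2}$$

The same bounds hold when a fixed set of coordinates of $a$ is replaced by zero.

On the event in (4.1), either $N_i\ge\varepsilon/8$ or $|Z_i|\ge1/4$, because $\|u_i\|^2\ge1/2$. The first alternative has probability at most $C\nu^8$. If $\sigma_i^2\le18\delta$, the second has probability at most $C\sigma_i^4\le C\nu^2\sigma_i^2$, and (4.1) follows.

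Suppose that $\sigma_i^2>18\delta$. Divide the indices greedily into three groups whose sums of $|c_l|^2$ differ by at most $\delta$. Each sum is at least

$$\sigma_i^2/3-\delta\ge\max\{5\delta,\sigma_i^2/4\}.$$

Let $N^{(g)}$ and $Z^{(g)}$ be the values of $N_i$ and $Z_i$ when $a$ is restricted to group $g$. By Lemma 2.5, each $Z^{(g)}$ has density at most $C\sigma_i^{-2}$.

If $|D_i|\le2N_i/\varepsilon$ and $|Z_i|\ge1/4$, then for some groups $g,g'$,

$$|D_i|\le6N^{(g)}/\varepsilon,\qquad |Z^{(g')}|\ge1/12. \tag{4.3}$$

For each fixed pair $g,g'$, choose a group $g''\notin\{g,g'\}$. Condition on $a_i$ and on all phases outside $g''$. This fixes $N^{(g)}$ and $Z^{(g')}$, while $D_i$ is a translate of $Z^{(g'')}$. By (4.2) and the Cauchy–Schwarz inequality, (4.3) has probability at most

$$C\sigma_i^{-2}\,\mathbb E\bigl[(N^{(g)})^2\,|12Z^{(g')}|^4\bigr]\le C\nu^2\sigma_i^2 .$$

Summing over the nine pairs proves (4.1).

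Bessel's inequality gives $\sum_i\sigma_i^2\le\sum_l\|x_l\|^2\le2\delta K$. Put $\zeta=K\delta^2B$. By Lemma 2.3(a) and (4.1), the order fails with probability at most $C(K\nu^8+\zeta)$. Finally, (2.4) gives

$$K\nu^8=\frac{\zeta^2B^2}K\le\zeta^2(8+32\zeta),\qquad \zeta\le\min\Bigl\{\frac{K\delta^2}{\ell},\ 2K\delta^2+4K^2\delta^3\Bigr\}.$$

For small $c$, the failure probability is below $1/2$ if $\delta\le c(\ell/K)^{1/2}$ or $\delta\le cK^{-2/3}$. ∎

### 4.3 Selected phases

It remains to choose signs that make all $N_i$ and $Z_i$ small. The Komlós theorem does not apply directly to the suprema in $N_i$. Even for orthonormal $x_i$ and a unit vector $v$, Menshov's examples [12] show that $\sum_i\sup_t|\langle v,\Pi_tx_i\rangle|^2$ can have order $\log^2K$.

We use the following criterion, which combines Corollary 2.3 and Lemma 3.3 of [8]. Only this subsection depends on it.

**Lemma 4.3** (Guo, Fang and Lu). *Let $\mathcal B\subset\mathbb R^N$ be nonempty, bounded, open, convex and symmetric about the origin, and let $\kappa>0$. Suppose that for every finite family of unit vectors $d_m$ and weights $c_m\ge0$ with sum one, there is a probability density $\omega\in W^{1,1}(\mathbb R^N)$ that vanishes outside $\mathcal B$ and satisfies*

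$$\sum_mc_m\|\partial_{d_m}\omega\|_{L^1}\le\kappa .$$

*Then any finitely many vectors $v_l$ of norm at most one admit signs $a_l\in\{\pm1\}$ with $\sum_la_lv_l\in3\kappa\mathcal B$.*

**Theorem 4.4.** *Let $\mathcal G$ be a finite family of curves in a complex Hilbert space, and let $\Delta\ge1$. Suppose that, for every finite-dimensional subspace $S$ and every $0<\alpha\le1$,*

$$\#\Bigl\{g\in\mathcal G:\ \sup_u\|P_Sg(u)\|>\alpha\Bigr\}\le\Delta\,\alpha^{-4}\dim S. \tag{4.4}$$

*Then any vectors $v_1,\dots,v_K$ of norm at most one admit signs $a_l$ such that*

$$\max_{g\in\mathcal G}\,\sup_u\Bigl|\Bigl\langle\sum_la_lv_l,\,g(u)\Bigr\rangle\Bigr|\le C\sqrt{\log(e\Delta)},$$

*where $C$ is an absolute constant.*

For the segments from the origin to the coordinate vectors, we may take $\Delta=1$. This case is the Komlós theorem.

*Proof.* Identify the real span of the $v_l$ with $\mathbb R^N$, using the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Replace each $g$ by the projections of $g$ and $\mathrm ig$ onto this space. It suffices to treat these real curves. They satisfy (4.4) for real subspaces with $2\Delta$ in place of $\Delta$.

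*Step 1: the convex set.* For $p\ge0$, let $\mathcal I_p$ be the family of normalized increments

$$b=2^{p/2}\bigl[g((m+1)2^{-p})-g(m2^{-p})\bigr],\qquad g\in\mathcal G,\quad 0\le m<2^p.$$

They have norm at most one. If $\|P_Sb\|>2^{-q-1}$, one of the two values of $g$ has projection of norm greater than $2^{-q-2-p/2}$. Hence, for integers $q\ge0$,

$$\#\{b\in\mathcal I_p:\|P_Sb\|>2^{-q-1}\}\le2^9\Delta\,8^p16^q\dim S. \tag{4.5}$$

Define $\tau_{p,q}>0$ and $r_p$ by

$$e^{-\tau_{p,q}^2/2}=2^{-13}\Delta^{-1}16^{-p}32^{-q},\qquad r_p=\sum_{q\ge0}2^{-q}(\tau_{p,q}+2).$$

Then $r_p\le C\sqrt{p+\log(e\Delta)}$. For a fixed integer $p_*$, set

$$\mathcal B=\bigl\{x\in\mathbb R^N:\ \|x\|<4\sqrt N,\ \ |b\cdot x|<r_p\text{ for all }b\in\mathcal I_p,\ p\le p_*\bigr\}.$$

We verify the hypothesis of Lemma 4.3 with $\kappa=2$.

*Step 2: a density adapted to the weights.* Given $c_m$ and $d_m$, choose orthonormal coordinates in which $\sum_mc_md_md_m^{\mathsf T}$ is diagonal, with entries $\pi_1\ge\dots\ge\pi_N\ge0$. These entries sum to one.

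For $b\in\mathcal I_p$, let $b^{(q)}$ be the restriction of $b$ to the coordinates $l$ satisfying

$$2^{-q-1}<(b_1^2+\dots+b_l^2)^{1/2}\le2^{-q}.$$

Then $b=\sum_qb^{(q)}$ and $\|b^{(q)}\|\le2^{-q}$. If $b^{(q)}$ has a nonzero entry among the first $j$ coordinates, then $b$ is counted in (4.5) for $S=\operatorname{span}\{e_1,\dots,e_j\}$.

Form a finite list of pairs $(z,\tau)$. It contains $(2^qb^{(q)},\tau_{p,q})$ for every nonzero piece with $p\le p_*$, and $(e_l,2)$ for every coordinate. Each $z$ has norm at most one. Define

$$\psi_\tau(x)=\cos^2\bigl((|x|-\tau)_+\bigr)\,\mathbf 1_{\{|x|<\tau+\pi/2\}},$$

and let $\omega$ be the probability density proportional to

$$e^{-\|x\|^2/2}\prod_{(z,\tau)}\psi_\tau(z\cdot x).$$

It vanishes outside $\mathcal B$ and has a Lipschitz gradient.

*Step 3: Fisher information.* Since $\int\partial_l^2\omega=0$, we have

$$I_l:=\int_{\{\omega>0\}}\frac{(\partial_l\omega)^2}{\omega}=1+\sum_{(z,\tau)}z_l^2\int_{\{\omega>0\}}(-\log\psi_\tau)''(z\cdot x)\,\omega(x)\,dx. \tag{4.6}$$

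Fix one pair $(z,\tau)$. Let $P$ be the probability of $\{|z\cdot x|>\tau\}$ under the normalized density with this factor omitted. The product of the other cutoffs is even and log-concave, so its superlevel sets are symmetric and convex.

The Khatri–Šidák inequality [13, 14] states that a symmetric convex set and a symmetric slab are nonnegatively correlated under a centered Gaussian measure. Integrating it over the superlevel sets bounds $P$ by the corresponding Gaussian probability. Thus $P\le e^{-\tau^2/2}\le1/2$.

The function $\psi_\tau\cdot(-\log\psi_\tau)''$ equals $0$ for $|x|<\tau$ and $2$ for $\tau<|x|<\tau+\pi/2$. The integral in (4.6) belonging to this pair is therefore at most

$$\frac{2P}{1-P}\le4e^{-\tau^2/2}.$$

Sum (4.6) over $l\le j$. A pair contributes only if $z$ has a nonzero entry among these coordinates. By (4.5),

$$\sum_{l\le j}I_l\le j+4e^{-2}j+\sum_{p,q\ge0}2^9\Delta\,8^p16^q\,j\cdot4e^{-\tau_{p,q}^2/2}\le3j .$$

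Since $\pi_l$ is nonincreasing, summation by parts gives $\sum_l\pi_lI_l\le3$. The Cauchy–Schwarz inequality now yields

$$\sum_mc_m\|\partial_{d_m}\omega\|_{L^1}\le\Bigl(\sum_mc_m\int_{\{\omega>0\}}\frac{(\partial_{d_m}\omega)^2}{\omega}\Bigr)^{1/2}=\Bigl(\sum_l\pi_lI_l\Bigr)^{1/2}\le2 .$$

*Step 4: the signs.* Lemma 4.3 gives signs with $v=\sum_la_lv_l\in6\mathcal B$. There are finitely many sign vectors, so one of them works for arbitrarily large $p_*$. For dyadic $u$, the vector $g(u)$ is a sum of at most one increment from each level. Hence

$$|v\cdot g(u)|\le6\sum_{p\ge0}2^{-p/2}r_p\le C\sqrt{\log(e\Delta)}.$$

Continuity extends this to all $u$. ∎

To verify (4.4) for gradient descent, we use the classical linearization argument of Kolmogorov, Seliverstov and Plessner [15, Chapter XIII].

**Proposition 4.5.** *We have $\delta_{\rm some}(K,\ell)\ge c/\log\min\{K,2/\ell\}$. The phases can be chosen in $\{\pm1\}$.*

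*Proof.* In $\mathcal H\oplus\mathcal H$, take

$$v_l=2^{-1/2}\bigl(w_l,\ x_l/\sqrt{2\delta}\bigr).$$

Let $\mathcal G$ consist of the $K$ curves $(\Pi_tx_i/\sqrt{2\delta},0)$ and the $K$ segments from the origin to $(0,u_i)$. There are $2K$ curves, so (4.4) holds with $\Delta=2K$. We show that it also holds with $\Delta=5/(\ell\delta)$.

Let $\dim S=j$. By Bessel's inequality, at most $j\alpha^{-2}$ segments are counted in (4.4). Let $J$ index the other curves that are counted. For $i\in J$, choose a time $\tau_i$ such that $z_i=\Pi_{\tau_i}x_i$ satisfies $\|P_S(z_i,0)\|^2>2\delta\alpha^2$.

If $\tau_i\ge\tau_{i'}$, then $\langle z_i,z_{i'}\rangle=\langle z_i,x_{i'}\rangle$. By (2.3) and (2.4),

$$\sum_{i,i'\in J}|\langle z_i,z_{i'}\rangle|^2\le2\sum_{i\in J}\|X^*z_i\|^2\le\frac{16\delta|J|}{\ell}.$$

The left side is the squared Hilbert–Schmidt norm of $\sum_{i\in J}(z_i,0)(z_i,0)^*$. Pairing this operator with $P_S$ gives

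$$2\delta\alpha^2|J|\le\bigl(16j\delta|J|/\ell\bigr)^{1/2}.$$

Thus $|J|\le4j\alpha^{-4}/(\ell\delta)$, as required.

Write $L_0=\log\min\{K,2/\ell\}\ge\log2$. Theorem 4.4 provides signs for which

$$\max_i\max\{N_i,|Z_i|\}\le C\sqrt{\delta L_0+\delta\log(3e/\delta)}.$$

For $\delta=c/L_0$ with $c$ small, we have $\delta\le1/4$ and the right side is less than $\varepsilon/8$. Then $|D_i|\ge1/2-|Z_i|>1/4$, and Lemma 2.3(a) applies. ∎

This completes the proof of Theorem 2.2.

## 5 Conclusion

We have determined how many components can be ordered from single-frequency runs in a finite linear class. At full capacity, a small leakage $\delta$ allows about $\varepsilon^2/\delta$ components with arbitrary phases and $\exp((1+o(1))\varepsilon^2/\delta)$ with random phases. At a fixed capacity below one, these numbers have order $\delta^{-1/2}$ and $\delta^{-2}$. Selected signs allow any number of components when the capacity is bounded below and the leakage is sufficiently small. Without such a bound, every phase vector can fail.

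These thresholds concern the worst class with the given leakage and capacity. Our examples have widely separated Gram eigenvalues, and a particular basis, such as the Legendre basis, may behave better. Two questions remain open: the transition between parts (a) and (b) of Theorem 2.2 when $\ell\to1$ with $K$, and the leading constants in the estimates stated with $\asymp$.
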